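# Symmetry breaking in the problem of moments

Claude

*Autonomous unpublished manuscript*

A measure on $\mathbb R^m$ that is invariant under a compact group $G$ of orthogonal transformations is called $G$-determinate if no other invariant measure has the same moments. We prove that $G$-determinacy implies ordinary determinacy if and only if $G$ is trivial or transitive on the unit sphere. For every other group, there are counterexamples with almost everywhere positive densities and with tails in any prescribed non-quasi-analytic class. For regular weights, this restriction on the tails is sharp. When $G$ is finite and $m\ge2$, every finite-dimensional real representation of $G$ occurs as the space of directions of the full solution set of an invariant moment problem. This identifies the families of subgroups of such a group relative to which an invariant measure can be determinate.

*Keywords:* compact groups; determinate measures; entire functions of type zero; non-negative forms; polynomial invariants; quasi-analytic weights; symmetry

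## 1. Introduction

Suppose that the mixed moments of a random vector $X=(X_1,\dots,X_m)$ do not change when the coordinates are permuted. Suppose also that exactly one exchangeable distribution has these moments. It is tempting to conclude that $X$ has this distribution. Indeed, the law of $X$, like every other law with the same moments, is then dominated by $m!$ times the exchangeable one, and on the line no single measure dominates all solutions of an indeterminate moment problem.

Koloydenko [8] introduced determinacy within the class of measures invariant under a finite linear group $G$, and gave sufficient conditions for it in terms of the generators of the invariant polynomials. His definition raises the question studied here: *For which groups does uniqueness among the invariant measures imply uniqueness among all measures?* The implication holds for $G=\{\pm1\}$ on the line [3] and for the full rotation group [1]. We know of no earlier answer for any non-trivial group that is not transitive on spheres.

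We show that the implication fails for every such compact group (Theorem 1). The failure is widespread. Any probability density is close in total variation to a density $\nu$ that has the same moments as its symmetrization, the latter being the only invariant law with these moments (Theorem 2). In the opening example, with $m\ge 2$, the event $X_1<\dots<X_m$ can thus have probability $0.99$. One can also arrange that
$$\mathbb E\exp\big(|X|/\log^2(9+|X|)\big)<\infty,$$
whereas the same condition with the first power of the logarithm forces determinacy [5]. For finite groups and $m\ge2$, the solution set can be made a convex body in any prescribed finite-dimensional real representation of the group (Theorem 3).

The proofs have to reconcile two demands. Uniqueness among invariant measures calls for polynomials that majorize invariant test functions with a small excess in the mean. Non-uniqueness among all measures calls for a signed measure with vanishing moments. That signed measure reaches out to infinity, where the majorants are typically huge. We construct majorants that are small on a set rich enough to carry its tail. They are obtained by substituting rapidly oscillating invariant polynomials into a non-negative quartic form with many zeros.

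Section 2 states the results and proves the positive ones. Section 3 collects facts about weights and entire functions. The oscillating invariants are built in Section 4, the majorants in Section 5 and the measures in Section 6. Section 7 gives examples, and Section 8 lists what remains open.

## 2. $G$-determinacy and determinacy

Throughout, $G$ is a closed subgroup of $O(m)$ with Haar probability measure $\mathrm dg$. (Every compact linear group is conjugate to such a subgroup.) It acts on functions by $(gf)(x)=f(g^{-1}x)$ and on measures by taking images. In both cases, $\mathcal Rf=\int gf\,\mathrm dg$ is the Reynolds operator. We write $B_r$ for the closed ball of radius $r$ about the origin of $\mathbb R^m$ and $\mathbb S$ for the unit sphere. A density is identified with its measure, and integrals without a differential are taken with respect to Lebesgue measure.

**Definition 1.** *For a positive measure $P$ with finite moments of all orders, $\mathcal V(P)$ is the set of positive measures with the same moments. $P$ is determinate if $\mathcal V(P)=\{P\}$. A $G$-invariant $P$ is $G$-determinate if it is the only $G$-invariant member of $\mathcal V(P)$.*

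An invariant measure gives the same integral to a polynomial $q$ and to $\mathcal Rq$. For finite $G$, this is therefore Definition 6 of [8].

Multivariate determinacy is surveyed in [10], and the existence part of the invariant problem is studied in [4]. The work closest to ours, apart from [8], is that of Berg and Thill [1] on rotation invariant measures. We begin with a simple observation which recovers their uniqueness result.

**Proposition 1.** *Let $P$ be $G$-determinate. If the invariant polynomials are dense among the invariant functions in $L^p(P)$ for some $1<p<\infty$, then $P$ is determinate. This hypothesis always holds when $G$ is transitive on $\mathbb S$.*

**Proof.** Let $Q\in\mathcal V(P)$. Then $\mathcal RQ=P$, so invariant functions have the same norms in $L^p(P)$ and $L^p(Q)$. Let invariant polynomials $f_j$ converge to the indicator $\mathbb I_{B_r}$ in this norm. By Hölder's inequality, every polynomial $q$ satisfies
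$$\int_{B_r}q\,\mathrm dQ=\lim_j\int qf_j\,\mathrm dQ=\lim_j\int qf_j\,\mathrm dP=\int_{B_r}q\,\mathrm dP.$$
Hence $P$ and $Q$ agree on every $B_r$.

If $G$ is transitive on $\mathbb S$, then $G$-determinacy means that the image of $P$ under $x\mapsto|x|^2$ is the only measure on $[0,\infty)$ with its moments. Every solvable Stieltjes problem has a solution in whose $L^2$ space the polynomials are dense, namely the one given by the Friedrichs extension [12]. So the hypothesis holds with $p=2$. □

The criteria in Theorems 1–3 of [8] all yield this density property, and so they imply ordinary determinacy. In general, the two notions differ.

**Theorem 1.** *Let $H\le G$ be closed subgroups of $O(m)$. Every $G$-determinate measure is $H$-determinate if and only if $G$ is transitive on $\mathbb S$ or $H$ has the same orbits as $G$. In particular, $G$-determinacy implies determinacy if and only if $G$ is trivial or transitive on $\mathbb S$.*

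**Definition 2.** *A non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ is non-quasi-analytic if $\int_1^\infty\omega(r)r^{-2}\,\mathrm dr<\infty$.*

**Theorem 2.** *Let $m\ge2$, let $G$ not be transitive on $\mathbb S$ and let $\omega$ be non-quasi-analytic. Every probability density on $\mathbb R^m$ is an $L^1$ limit of probability densities $\nu$ with the following properties:*

(1) *$\nu>0$ almost everywhere and $\int \mathrm e^{\omega(|x|)}\nu<\infty$;*

(2) *$\nu$ and $\mu=\mathcal R\nu$ have the same moments;*

(3) *for every closed subgroup $H\le G$, the measure $\mu$ is $H$-determinate if and only if $H$ has the same orbits as $G$.*

**Theorem 3.** *Let $m\ge2$, let $G$ be finite and let $\omega$ be non-quasi-analytic. Let $V$ be a finite-dimensional real orthogonal representation of $G$. There exist an invariant probability density $\mu$, positive almost everywhere and with $\int \mathrm e^{\omega(|x|)}\mu<\infty$, and an injective equivariant linear map $T:V\to L^1(\mathbb R^m)$, such that $|Tv|\le|v|\mu$ for all $v\in V$ and*
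$$\mathcal V(\mu)=\{\mu+Tv:\ v\in V,\ \mu+Tv\ge0\}.$$

Theorems 2 and 3 are proved in Section 6.

**Proof of Theorem 1.** Suppose that $H$ and $G$ have the same orbits. The $H$-average of a continuous function is then $G$-invariant, so it equals the $G$-average. Hence the two groups have the same invariant measures. If $G$ is transitive on $\mathbb S$, then Proposition 1 applies. In all remaining cases $m\ge2$, and Theorem 2 gives a counterexample. □

*Remark 1.* Let $\omega(r)=\int_1^r\rho(s)s^{-1}\,\mathrm ds$ for $r\ge1$, where $\rho\ge0$ is non-decreasing and of class $C^1$. If the integral in Definition 2 diverges, then every $P$ with $\int \mathrm e^{\omega(|x|)}\,\mathrm dP<\infty$ is determinate ([5], Theorem 1.1). For these weights, which are those of [8], Theorem 3, Definition 2 is thus the exact condition for counterexamples to exist.

Below, $V^H$ is the space of vectors fixed by $H$.

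**Corollary 1.** *Let $G$ be finite and $m\ge2$. A family of subgroups of $G$ equals $\{H:P\text{ is }H\text{-determinate}\}$ for some $G$-invariant $P$ if and only if it equals $\{H:V^H=0\}$ for some finite-dimensional real representation $V$.*

**Proof.** Let $D$ be the $G$-module spanned by $\mathcal V(P)-P$. The measure $P$ is $H$-determinate exactly when averaging over $H$ sends all of $\mathcal V(P)$ to $P$, that is, when $D^H=0$. Given $P$, take for $V$ the sum of the distinct irreducible representations occurring in $D$. Given $V$, Theorem 3 provides a measure with $D\cong V$. □

In particular, determinacy relative to all non-trivial subgroups of such a $G$ fails to imply determinacy exactly when $G$ acts freely and linearly on some sphere. These are the groups classified in the spherical space form problem [13].

## 3. Weights and null functions

Enlarging $\omega$ only strengthens Theorems 2 and 3. Put $\rho(s)=\omega(\mathrm es)+\sqrt s$ and replace $\omega(r)$ by
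$$\omega(\mathrm e)+\int_1^{\max(r,1)}\rho(s)s^{-1}\,\mathrm ds.$$
This is a non-quasi-analytic majorant of $\omega$. It is Lipschitz because $\rho(s)/s\le\int_s^\infty\rho(t)t^{-2}\,\mathrm dt$. Writing $w(x)=\mathrm e^{\omega(|x|)}$, we may therefore assume that every polynomial is $o(w)$ at infinity and that
$$w(x+y)\le Cw(x)\quad(|y|\le1),\qquad w(\lambda x)=o(w(x))\quad(0<\lambda<1).\tag{3.1}$$

As is usual in weighted approximation [9], we work with entire functions as well as polynomials. Let $\mathcal E$ be the space of entire functions $q$ on $\mathbb C^m$ that are real on $\mathbb R^m$ and of *type zero*, that is, $\log^+|q(z)|=o(|z|)$. The homogeneous component of $q$ of degree $i$ is denoted by $q^{(i)}$. For a form $q$, we let $\|q\|$ be its maximum modulus on the complex unit ball.

**Definition 3.** *A function $h\in L^1(w\,\mathrm dx)=L^1(w)$ is null if $\int qh=0$ for all $q\in\mathcal E$ with $q=O(w)$ on $\mathbb R^m$.*

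The null functions form a closed $G$-invariant subspace of $L^1(w)$, and all their moments vanish.

A *cone* will mean a non-empty open set $\Gamma\subset\mathbb R^m\setminus\{0\}$ with $t\Gamma=\Gamma$ for all real $t\ne0$. We put $\Gamma_a=\{x\in\Gamma:|x|>a\}$ and
$$\tilde\omega(r)=r\int_r^\infty\omega(t)t^{-2}\,\mathrm dt=o(r).$$
We shall use Bernstein's inequality: a polynomial of degree $i$ that is bounded by $1$ on a fixed real ball is bounded by $C^i$ on any fixed compact subset of $\mathbb C^m$. The following lemma does not need (3.1).

**Lemma 1.** *There is an absolute constant $\gamma$ such that the following hold for every non-quasi-analytic $\omega$, every $N\ge0$ and all $r\ge a\ge1$.*

(1) *If $y$ is entire of type zero on $\mathbb C$ and $|y(t)|\le|t|^N\mathrm e^{\omega(|t|)}$ for real $|t|>a$, then $|y(z)|\le(3r)^N\mathrm e^{\gamma\tilde\omega(r)}$ for $|z|\le r$.*

(2) *If $q\in\mathcal E$ and $|q(x)|\le|x|^N\mathrm e^{\omega(|x|)}$ on $\Gamma_a$, then $\|q^{(i)}\|\le(C_\Gamma/r)^i(3r)^N\mathrm e^{\gamma\tilde\omega(r)}$, where $C_\Gamma$ depends only on the cone $\Gamma$.*

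**Proof.** The function
$$\zeta\mapsto\max_\pm\log\big|y\big(\pm\sqrt{\zeta^2+a^2}\big)\big|-N\log|\zeta+\mathrm ia|$$
is subharmonic in the upper half-plane and bounded above by $o(|\zeta|)$. On the real line it is at most $\omega(|\zeta|+a)$. By the Phragmén–Lindelöf principle, it lies below the Poisson integral of this bound. For $|\zeta|\le2r$, that integral is at most
$$\omega(5r)+\frac{16r}\pi\int_{4r}^\infty\omega(2t)t^{-2}\,\mathrm dt\le\gamma\tilde\omega(r).$$
Taking $\zeta^2=z^2-a^2$ gives (1). For (2), apply (1) and Cauchy's estimates on the lines of $\Gamma$, and then Bernstein's inequality for a ball in $\Gamma\cap B_1$. □

Two consequences of (2) will be used. First, a member of $\mathcal E$ that is bounded on $\Gamma_a$ is constant. Second, suppose that $q_j\in\mathcal E$, that $|q_j(x)|\le C\mathrm e^{\omega_j(|x|)}$ on $\Gamma$ with $\omega_j$ non-quasi-analytic, and that $\tilde\omega_j\to\tilde\omega$ pointwise. Then a subsequence of $(q_j)$ converges locally uniformly to a member of $\mathcal E$. We refer to this as *compactness*.

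**Lemma 2.** *Let $h\in L^1$ have compact support and let $\varepsilon>0$.*

(1) *Let $W$ be continuous with $C^{-1}w\le W\le Cw$. If $\sup\{|\int qh|:q\in\mathcal E,\ |q|\le W\}<\varepsilon$, then there is $\tau\in L^1(w)$ such that $h+\tau$ is null and $\int W|\tau|<\varepsilon$.*

(2) *If $\int h=0$, then there is $\tau\in L^1(w)$ such that $h+\tau$ is null and $\int|\tau|<\varepsilon$.*

**Proof.** (1) Consider the space of continuous functions $q=o(W)$, normed by $\sup|q|/W$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\tau'$ with $\int W\,\mathrm d|\tau'|<\varepsilon$ such that $\sigma=h+\tau'$ annihilates all $q\in\mathcal E$ with $q=o(w)$. If only $q=O(w)$, apply this to $q(\lambda x)$ and let $\lambda\uparrow1$. By (3.1) and dominated convergence, $\sigma$ annihilates $q$ as well.

The class of these $q$ is translation invariant, so $\sigma*\eta$ is null for every smooth compactly supported probability density $\eta$. Take $\tau=\sigma*\eta-h$. As the support of $\eta$ shrinks to $0$, we have $\limsup\int W|\tau|\le\int W\,\mathrm d|\tau'|$.

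(2) Apply (1) with $W=1+\delta w$. The supremum tends to $0$ with $\delta$. Indeed, by compactness, the competing functions have subsequential limits in $\mathcal E$, and these limits are bounded, hence constant. □

## 4. Invariant polynomials with many real zeros

In Sections 4–6, we assume that $m\ge2$ and that $G$ is not transitive on $\mathbb S$.

### 4.1. Combs

**Definition 4.** *A comb consists of a cone $\Gamma$, a constant $A\ge2$, real $G$-invariant forms $\Pi_k$ of degrees $K=K_k\to\infty$ and compact sets $\Theta_k\subset\mathbb S$ of zeros of $\Pi_k$, with the following properties.*

(C1) *$\|\Pi_k\|\le A^K$. For $\theta\in\Theta_k$, we have $|\nabla\Pi_k(\theta)|\ge A^{-K}$, and the real ball of radius $A^{-K}$ about $\theta$ lies in $\Gamma$.*

(C2) *Every real form $q$ of degree $i$ is congruent modulo $\Pi_k$ to a real form $q^*$ of degree $i$ with $\|q^*\|\le A^{i+1}\max_{\Theta_k}|q|$.*

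(C3) *$\operatorname{dist}(\theta,\Theta_k)\to0$ for every $\theta\in\Gamma\cap\mathbb S$.*

**Proposition 2.** *A comb exists. If $G$ is finite, then $\Gamma$ can be chosen to meet each of finitely many given hyperplanes through the origin.*

**Proof.** Let $m=2$. Then $G$ is finite, and after a rotation there is an $n$ such that $\Pi_k=\operatorname{Re}(x_1+\mathrm ix_2)^K$, $K=nk$, is invariant for all $k$. Take $\Gamma=\mathbb R^2\setminus\{0\}$, and let $\Theta_k$ consist of all $2K$ zeros on the circle. Only (C2) needs proof.

On the circle, $q$ is a trigonometric polynomial with frequencies $j\equiv i \pmod 2$, $|j|\le i$. Since $\mathrm e^{2\mathrm iK\theta}=-1$ on $\Theta_k$, we can move all frequencies into $(-K,K]$ without changing their parity, increasing $|j|$ or changing the values on $\Theta_k$. By discrete Fourier inversion, the new coefficients are bounded by $\max_{\Theta_k}|q|$. Homogenizing and taking the real part gives $q^*$. The difference $q-q^*$ vanishes on the $K$ zero lines of $\Pi_k$, so it is divisible by $\Pi_k$.

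Now let $m\ge3$, so that $\varrho=x_1^2+\dots+x_m^2$ is irreducible over $\mathbb C$.

*Step 1: a pencil.* We find a real invariant form $f$ of degree $2n$ and an open interval $I$ of regular values of $f|_{\mathbb S}$ such that
$$\text{for }c\in I,\text{ each irreducible complex factor of }F_c=f-c\varrho^n\text{ has a zero on }\mathbb S.\tag{4.1}$$
The critical values of a polynomial on $\mathbb S$ are finite in number, so they are easily avoided.

Invariant polynomials separate orbits. Hence there are real forms $f$ of even degree that are non-constant on $\mathbb S$ and satisfy $gf=\pm f$ for each $g\in G$. Choose one of least degree $2n$. Then $\varrho\nmid f$. We claim that $F_c$ is irreducible for all but finitely many $c$.

Otherwise, Bertini's theorem on reducible linear systems without fixed components ([7], Section 5) shows that $f$ and $\varrho^n$ are binary forms of some degree $d\ge2$ in two coprime complex forms $f_1,f_2$ of degree $2n/d$. Factoring the binary form that gives $\varrho^n$, we see that we may take $f_2=\varrho^{n/d}$. Then $\varrho\nmid f_1$, and the term $f_1^d$ occurs in $f$. After replacing $f_1$ by a linear combination of $f_1$ and $f_2$, we have
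$$f\equiv f_1^d\pmod{f_2^2}.$$
Let $f_1'$ be $\bar f_1$ or $gf_1$. Then $f_2^2$ divides $(f_1')^d\mp f_1^d$, which is a product of $d$ forms $f_1'-\zeta f_1$ with distinct $\zeta$. At most one of these is divisible by $\varrho$. That one is divisible by $f_2^2$, so it vanishes for reasons of degree. Thus $f_1$ is a complex multiple of a real form that $G$ preserves up to sign. It has even degree less than $2n$ and is non-constant on $\mathbb S$. This contradiction proves the claim.

If $f$ is invariant, (4.1) follows. If not, then $f(\mathbb S)$ is a symmetric interval. We then replace $f$ by $f^2$ and use $f^2-c^2\varrho^{2n}=F_cF_{-c}$.

For finite $G$ with prescribed hyperplanes, we choose $f$ differently. Pick two unit vectors in each hyperplane, all in different orbits of $\pm G$. By interpolation, averaging over $\pm G$ and homogenization with $\varrho$, there is a real invariant form $f$ of degree $2n$, with $|G|$ dividing $n$, that has opposite signs at the two vectors of each pair. The invariant forms of this degree have no common zero in $\mathbb C^m\setminus\{0\}$, since they include $\prod_g(g\ell)^{2n/|G|}$ for every linear form $\ell$. By Bertini's smoothness theorem ([7], Theorem 3.2), a generic one defines a smooth projective hypersurface and is therefore irreducible. So a small real perturbation makes $f$ irreducible. For all small $c$, the form $F_c$ is then irreducible and has a unit zero in each of the hyperplanes. We take $I$ among these $c$.

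*Step 2: from real to complex zeros.* Let $S_c=\{F_c=0\}\cap\mathbb S$ for $c\in I$. The gradient of $F_c$ does not vanish on $S_c$. By (4.1), $F_c$ is therefore square-free and prime to $\varrho$. Moreover, each irreducible component $Y$ of $\{F_c=0\}\subset\mathbb C^m$ contains a piece of a smooth real hypersurface, so $Y\cap B_1$ is not pluripolar in $Y$.

Sadullaev's theorem ([11]; see also [2], Section 7) states that the Siciak extremal function of a non-pluripolar compact subset of an irreducible affine variety is locally bounded on the variety. By homogeneity, there is thus $A_c<\infty$ such that all forms $q$ of all degrees $i$ satisfy
$$|q(z)|\le(A_c|z|)^i\max_{S_c}|q|\qquad(z\in\mathbb C^m,\ F_c(z)=0).\tag{4.2}$$
By Baire's theorem, some set $I_0=\{c\in I:A_c\le A_0\}$ is dense in an open subinterval of $I$. Fix $c_*$ in this subinterval.

*Step 3: the nodes.* Choose orthonormal coordinates $x=(x',x_m)$ in which the coefficient of $x_m^{2n}$ in $F_{c_*}$ is non-zero. For generic real $x'$, the polynomial $F_{c_*}(x',\cdot)$ has $2n$ simple roots, and $\varrho$ vanishes at none of them. These roots extend to analytic functions $\zeta_\alpha(x',c)$ with $\partial_c\zeta_\alpha=\varrho^n/\partial_{x_m}F_c\ne0$. Hence there are a small closed ball $B'\subset\mathbb R^{m-1}$, a small closed interval $J$ about $c_*$ and $\delta>0$ such that, for $x'\in B'$ and $c,c'\in J$,
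$$|\zeta_\alpha(x',c)-\zeta_\alpha(x',c')|\ge\delta|c-c'|,\qquad|\zeta_\alpha(x',c)-\zeta_\beta(x',c')|\ge\delta\quad(\alpha\ne\beta).\tag{4.3}$$
We take $J$ so small that $I_0$ is dense in it and the coefficient of $x_m^{2n}$ stays non-zero. Divide $J$ into $k$ equal parts and pick $c_j\in I_0$ in the middle third of the $j$th part. Put
$$\Pi_k=\prod_{j=1}^kF_{c_j},\qquad\Theta_k=\bigcup_{j=1}^kS_{c_j},\qquad\Gamma=\{x\ne0:f(x/|x|)\in\operatorname{int}J\}.$$
In the finite case, $\Gamma$ meets the prescribed hyperplanes.

Property (C3) holds because $J$ consists of regular values. For the other two we use $|c_j-c_l|\ge2|J||j-l|/(3k)$ and the elementary bound
$$\prod_{l\le k,\ l\ne j}\frac{|j-l|}k=\frac{(j-1)!\,(k-j)!}{k^{k-1}}\ge(2\mathrm e)^{-k}.\tag{4.4}$$
Since $\nabla\Pi_k=\nabla F_{c_j}\prod_{l\ne j}(c_j-c_l)$ on $S_{c_j}$, (C1) holds for large $A$.

For (C2), let $q^*$ be the remainder of $q$ on division by $\Pi_k$ with respect to $x_m$, and let $k'=\min(k,i+1)$. The degree of $q^*$ in $x_m$ is less than $2nk'$. Select $k'$ of the nodes $c_j$, with indices spaced $\lfloor k/k'\rfloor$ apart. At the corresponding $2nk'$ points $(x',\zeta_\alpha(x',c_j))$, (4.2) gives $|q^*|=|q|\le C^i\max_{\Theta_k}|q|$. Lagrange interpolation in $x_m$, together with (4.3) and with (4.4) for $k'$, bounds $|q^*|$ on $B'\times[-1,1]$ by $C_1^{i+1}\max_{\Theta_k}|q|$. The constants do not depend on $k$ or $i$. Bernstein's inequality now gives (C2). □

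### 4.2. A comb as an independent variable

Fix a comb and a number $R\ge1$. Put
$$\kappa=(2A)^{10},\qquad a=\kappa R,\qquad u_k=(2AR)^{-K}\Pi_k.$$
Then $|u_k(x)|\le(|x|/2R)^K$, so $u_k\to0$ uniformly on $B_R$. On $\Gamma_a$, by contrast, $u_k$ behaves in the limit like a new real variable.

**Lemma 3.** (1) *For each $(x,s)\in\Gamma_a\times\mathbb R$, there are real $x_k\to x$ with $u_k(x_k)=s$ for all large $k$.*

(2) *Let $q_k\in\mathcal E$, given for infinitely many $k$, satisfy $|q_k|\le Cw(1+u_k^4)$ on $\Gamma_a$. Then there are $b_0,\dots,b_4\in\mathcal E$ and a subsequence along which*
$$q_k(x_k)\to\sum_{l=0}^4b_l(x)s^l\qquad\text{whenever }x_k\to x\text{ in }\mathbb R^m\text{ and }u_k(x_k)\to s\in\mathbb R.$$

**Proof.** *Step 1: curves on which $u_k$ is constant.* Let $\theta\in\Theta_k$ and $\mathbf n=\nabla\Pi_k(\theta)/|\nabla\Pi_k(\theta)|$. By Euler's identity, $\mathbf n\perp\theta$. The polynomial $\pi(\xi)=\Pi_k(\theta+\xi\mathbf n)$ satisfies $\pi(0)=0$ and $\pi'(0)\ge A^{-K}$, and $|\pi|\le(2A)^K$ on the unit disc. Hence
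$$|\pi(\xi)-\pi'(0)\xi|\le\tfrac12\pi'(0)|\xi|\qquad\text{for }|\xi|\le\tfrac14(2A^2)^{-K}.$$
By Rouché's theorem, $\pi$ has a holomorphic inverse $\xi(\eta)$ on $|\eta|\le(2A)^{-4K}$. It is real for real $\eta$, and $|\xi(\eta)|\le2A^K|\eta|$. For real $|s|\le K$ and complex $|t|\ge a$, put
$$x(t,s)=t(\theta+\xi\mathbf n),\qquad\xi=\xi\big(s(2AR/t)^K\big).$$
Then
$$u_k(x(t,s))=s,\qquad|\xi|\le(2A)^{-8K}(a/|t|)^K,\qquad|x(t,s)-t\theta|\le a(2A)^{-8K}.\tag{4.5}$$
For real $|t|>a$, the point $x(t,s)$ lies in $\Gamma_a$ by (C1). Together with (C3), this proves (1).

*Step 2: expansion in powers of $u_k$.* On $\Gamma_a$ we have $|q_k|\le2C|x|^{4K}w$. For $i\ge5K$ and any $r\ge a$, Lemma 1 gives
$$\|q_k^{(i)}\|\le2C\mathrm e^{\gamma\tilde\omega(r)}\big(3C_\Gamma r^{-1/5}\big)^i.$$
As $r$ is arbitrary, the tails $e_k=\sum_{i\ge5K}q_k^{(i)}$ tend to zero locally uniformly on $\mathbb C^m$. Applying (C2) repeatedly to the other components, we obtain
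$$q_k=\sum_{l=0}^4u_k^lb_{k,l}+e_k,\tag{4.6}$$
where the $b_{k,l}$ are real polynomials of degree less than $5K$ with $\|b_{k,l}^{(i)}\|\le A^{i+1}\max_{\Theta_k}|b_{k,l}^{(i)}|$. Let
$$M_k(r)=\max\{|b_{k,l}(t\theta)|:\ 0\le l\le4,\ \theta\in\Theta_k,\ t\in\mathbb C,\ |t|\le r\}<\infty.$$
By Cauchy's estimates,
$$\|b_{k,l}^{(i)}\|\le A^{i+1}r^{-i}M_k(r).\tag{4.7}$$
By Schwarz's lemma, a form $q$ of degree $i$ satisfies $|q(\theta+\xi\mathbf n)-q(\theta)|\le2^{i+1}\|q\||\xi|$ for $|\xi|\le1$. Hence, for $|t|=r\ge a$,
$$|b_{k,l}(x(t,s))-b_{k,l}(t\theta)|\le\sum_{i<5K}(2A)^{i+1-8K}M_k(r)\le2^{-K}M_k(r).\tag{4.8}$$

*Step 3: a bound on $M_k(r)$.* Fix $r\ge2a$. For $\theta\in\Theta_k$ and $s\in\{0,1,2,3,4\}$, consider
$$y(t)=q_k(x(t,s))\quad(|t|\ge a),\qquad y_0(t)=\sum_{l=0}^4s^lb_{k,l}(t\theta).$$
By (4.5), (4.6) and (4.8), on the circles $|t|=a$ and $|t|=r$ we have
$$|y-y_0|\le d_k:=\varepsilon_k(1+M_k(r)),$$
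where $\varepsilon_k\to0$ does not depend on $\theta$ or $s$.

Split the Laurent series of $y$ as $y_++y_-$, where $y_-$ contains the negative powers. Since $y_0$ is a polynomial, $y_-$ is also the negative part of $y-y_0$. Cauchy's estimates on $|t|=a$ therefore give $|y_-|\le d_k$ for $|t|\ge2a$.

The function $y_+$ is entire of type zero. By the hypothesis on $q_k$, (4.5) and (3.1), for large $k$ and real $|t|>2a$ we have $|y_+(t)|\le(C_1+d_k)\mathrm e^{\omega(|t|)}$. Here $C_1$ does not depend on $k$, $r$, $\theta$ or $s$. Lemma 1 then yields
$$|y_0(t)|\le(C_1+3d_k)\mathrm e^{\gamma\tilde\omega(r)}\qquad(|t|=r).$$
Solving the Vandermonde system in $s$, we get $M_k(r)\le C_2(C_1+3d_k)\mathrm e^{\gamma\tilde\omega(r)}$ with an absolute constant $C_2$. Since $\varepsilon_k\to0$, the term containing $M_k(r)$ on the right can be absorbed into the left side. Thus
$$\limsup_kM_k(r)\le C_1C_2\mathrm e^{\gamma\tilde\omega(r)}\qquad(r\ge2a).$$

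By (4.7), $|b_{k,l}(z)|\le2AM_k(r)$ for $|z|\le r/(2A)$. Montel's theorem gives a subsequence along which $b_{k,l}\to b_l$ locally uniformly. The limits are of type zero because $\tilde\omega(r)=o(r)$. Now (2) follows from (4.6). □

We iterate this lemma to simulate several variables. Call a function $W(x,s)$ on $\mathbb R^m\times\mathbb R^N$ *admissible* if $W-w$ is a non-negative polynomial of degree at most four in $s$. Let $\mathcal C_R(W)$ be the set of polynomials $Q(x,s)$ in $s$, with coefficients in $\mathcal E$, such that
$$|Q|\le W\quad\text{on }(\Gamma_a\times\mathbb R^N)\cup(B_R\times\{0\}).$$
Such a $Q$ has degree at most four in $s$, since its higher coefficients vanish on $\Gamma_a$. For a continuous seminorm $\Lambda$ on $C(B_R)$, put
$$S_R(W)=\sup\{\Lambda(Q(\cdot,0)):Q\in\mathcal C_R(W)\}.$$

**Lemma 4.** *Let $W$ be admissible and $\delta>0$. There is a $G$-invariant polynomial map $u:\mathbb R^m\to\mathbb R^N$, as small as desired on $B_R$, such that $\Lambda(q)\le S_R(W)+\delta$ for every $q\in\mathcal E$ with $|q(x)|\le W(x,u(x))$ on $\mathbb R^m$.*

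**Proof.** Write $s=(s',s_N)$. The functions $W_k(x,s')=W(x,s',u_k(x))$ are admissible. It suffices to prove that
$$\limsup_kS_R(W_k)\le S_R(W),$$
for we can then eliminate $s_N,s_{N-1},\dots,s_1$ in turn, each time with a large index.

Choose a subsequence and $Q_k\in\mathcal C_R(W_k)$ such that $\Lambda(Q_k(\cdot,0))$ tends to the upper limit. For $|s'|\le1$, we have $W_k\le Cw(1+u_k^4)$ with $C$ independent of $k$. So Lemma 3(2) applies to each of the finitely many coefficients of $Q_k$. It produces a polynomial $Q(x,s',s_N)$ in $s$, with coefficients in $\mathcal E$, such that, along a further subsequence,
$$Q_k(x_k,s')\to Q(x,s',s_N)\qquad\text{whenever }x_k\to x,\ u_k(x_k)\to s_N.$$
By Lemma 3(1), $|Q|\le W$ on $\Gamma_a\times\mathbb R^N$. Since $u_k\to0$ uniformly on $B_R$, we have $Q_k(\cdot,0)\to Q(\cdot,0,0)$ uniformly there, and $|Q|\le W$ on $B_R\times\{0\}$. Hence $Q\in\mathcal C_R(W)$, and the upper limit equals $\Lambda(Q(\cdot,0,0))$. □

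## 5. Polynomial majorants

To make a polynomial non-negative, one would normally write it as a sum of squares. This does not serve here. The function $w+f^2$ dominates a multiple of $fq$ for every polynomial $q$, and these products enter the supremum in Lemma 2. We use instead the quartic associated with Horn's copositive matrix [6]:
$$\Psi(y)=\Big(\sum_{i=1}^5y_i^2\Big)^2-4\sum_{i=1}^5y_i^2y_{i+1}^2,\qquad y\in\mathbb R^5,\quad y_6=y_1.$$
It is non-negative. Indeed, with $t_i=y_i^2$,
$$\Psi=(t_1-t_2+t_3-t_4+t_5)^2+4t_1t_4+4t_5(t_2-t_1),$$
and by cyclic symmetry we may assume that $t_1$ is the smallest $t_i$. Also, $\Psi(\mathbf e)=1$ for $\mathbf e=(1,0,0,0,0)$.

**Lemma 5.** *Let $F$ be a real polynomial in $y^1,\dots,y^n\in\mathbb R^5$ with $|F|\le C+\sum_j\Psi(y^j)$. Then $F=b+\sum_jF_j(y^j)$, where $b$ is a constant with $|b|\le C$ and the $F_j$ are quartic forms with $|F_j|\le\Psi$.*

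**Proof.** Clearly, $\deg F\le4$. First let $n=1$. No non-zero quadratic form vanishes at all real zeros of $\Psi$. To see this, note that on the span of three cyclically consecutive coordinate axes, $\Psi=(y_{i-1}^2-y_i^2+y_{i+1}^2)^2$. On this span, the quadratic form must be a multiple of $y_{i-1}^2-y_i^2+y_{i+1}^2$. It therefore has no mixed terms, and its diagonal coefficients alternate in sign around a cycle of length five. So it is zero.

Since $|F(\lambda y)|\le C+1$ whenever $\lambda^4\Psi(y)\le1$, we have $|F^{(j)}|\le C'\Psi^{j/4}$. Thus $(F^{(1)})^2$ and $F^{(2)}$ vanish at the zeros of $\Psi$. Near a zero $z$, we have $\Psi(y)=O(|y-z|^2)$ and hence $F^{(3)}(y)=O(|y-z|^{3/2})$. So the partial derivatives of $F^{(3)}$ vanish at the zeros as well. It follows that $F^{(1)}=F^{(2)}=F^{(3)}=0$.

For general $n$, fix all blocks but one. The case $n=1$ shows that each monomial of $F$ has degree $0$ or $4$ in each block, which gives the decomposition. The bounds follow by evaluation at $0$ and by scaling. □

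The next result is the key step. It majorizes a test function closely by a polynomial, and moves the tails of given null functions to where this polynomial costs little.

**Proposition 3.** *Let $\varphi:\mathbb R^m\to[0,1]$ be continuous, and assume that $\varphi$ is invariant or that $G$ is finite. Let $h_1,\dots,h_d$ be null functions with $\int(g\varphi)h_i=0$ for all $g\in G$ and all $i$. For every $\varepsilon>0$, there are $r>1/\varepsilon$, a polynomial $p$ and $\tau_1,\dots,\tau_d\in L^1(w)$ such that*

(1) *$p\ge\varphi$ on $\mathbb R^m$, and $p\le\varphi+\varepsilon$ on $B_r$;*

(2) *each $h_i\mathbb I_{B_r}+\tau_i$ is null, and $\int(w+\mathcal Rp)|\tau_i|<\varepsilon$.*

**Proof.** We may assume $d\ge1$, by adding the zero function. Let $G_0=\{1\}$ if $\varphi$ is invariant and $G_0=G$ otherwise, and put $n=|G_0|$. Choose a real linear form $\ell$ such that the forms $\ell(gx)$, $g\in G_0$, are distinct. Their Vandermonde determinant $\Delta(x)$ is a product of real linear forms, with $\Delta=1$ if $n=1$. Fix a comb whose cone meets every hyperplane in $\{\Delta=0\}$.

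Put $\delta=\varepsilon/(23n)$. Fix $r>\max(1,1/\varepsilon)$ with $\int_{|x|>r}w|h_i|<\delta$ for all $i$, and let
$$\Lambda(q)=\max_i\Big|\int_{B_r}qh_i\Big|.$$
For each $R\ge r$, choose a polynomial $\psi=\psi_R$, invariant if $\varphi$ is, such that
$$\varphi+1/R<\psi^4<\varphi+2/R\quad\text{on }B_R.\tag{5.1}$$
For $s=(s_0,\dots,s_{n-1})\in(\mathbb R^5)^n$, define
$$y(x,s)=\psi(x)\mathbf e+\sum_{j=0}^{n-1}\ell(x)^js_j,\qquad W_R(x,s)=w(x)+\sum_{g\in G_0}\Psi(y(gx,s)).$$
The function $W_R$ is admissible.

*Step 1: the members of $\mathcal C_R(W_R)$.* Let $Q\in\mathcal C_R(W_R)$. When $\Delta(x)\ne0$, the vectors $y^g=y(gx,s)$, $g\in G_0$, are affine coordinates on the space of $s$. Rewrite $Q$ as a polynomial in them. Its new coefficients belong to $\Delta^{-4}\mathcal E$. For $x\in\Gamma_a$ with $\Delta(x)\ne0$, Lemma 5 gives
$$Q(x,0)=b(x)+\sum_{g\in G_0}\beta_g(x)\psi(gx)^4,\qquad|b(x)|\le w(x),\quad|\beta_g(x)|\le1.\tag{5.2}$$
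Here $b$ is the constant coefficient and $\beta_g$ is the coefficient of $(y_1^g)^4$.

These bounds force $\Delta^4b$ and $\Delta^4\beta_g$ to vanish on an open piece of each real hyperplane in $\{\Delta=0\}$. We can therefore cancel the linear factors of $\Delta^4$ one at a time. Each such division preserves type zero, by the maximum principle. Thus $b,\beta_g\in\mathcal E$, and the identity in (5.2) holds everywhere. Being bounded on $\Gamma_a$, each $\beta_g$ is a constant in $[-1,1]$.

On $B_R$, we have $|Q(\cdot,0)|\le W_R(\cdot,0)$ and $\psi^4\le3$. Consequently,
$$|b|\le7nw\quad\text{on }B_R,\qquad|b|\le w\quad\text{on }\Gamma_{\kappa R}.\tag{5.3}$$

*Step 2: letting $R\to\infty$.* We claim that
$$\limsup_{R\to\infty}S_R(W_R)\le8n\delta.\tag{5.4}$$
Take any sequence $R\to\infty$ and any $Q_R\in\mathcal C_R(W_R)$, with the corresponding $b_R$. Lemma 1(1), applied on the lines of $\Gamma$, gives $|b_R|\le\mathrm e^{\gamma\tilde\omega(\kappa R)}$ on $\Gamma\cap B_{\kappa R}$. By (5.3), $|b_R(x)|\le7n\,\mathrm e^{\omega_R(|x|)}$ on all of $\Gamma$, where
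$$\omega_R=\omega+\gamma\tilde\omega(\kappa R)\,\mathbb I_{[R,\infty)}.$$
For fixed $t$, we have $0\le\tilde\omega_R(t)-\tilde\omega(t)\le\gamma t\,\tilde\omega(\kappa R)/R\to0$. By compactness, a subsequence of $(b_R)$ converges locally uniformly to some $b_\infty\in\mathcal E$, and $|b_\infty|\le7nw$ on $\mathbb R^m$ by (5.3).

Along a further subsequence the constants $\beta_g$ converge too. By (5.1), $Q_R(\cdot,0)$ then converges uniformly on $B_r$ to a function
$$q_\infty(x)=b_\infty(x)+\sum_{g\in G_0}\beta_{g,\infty}\varphi(gx),\qquad|q_\infty|\le8nw.$$
The hypotheses on $h_i$ give $\int q_\infty h_i=0$. Hence $\Lambda(q_\infty)=\max_i|\int_{|x|>r}q_\infty h_i|\le8n\delta$, which proves (5.4).

*Step 3: the majorant.* Fix $R$ so large that $S_R(W_R)\le9n\delta$, that $|x|^2/R^2\le w(x)$ everywhere, and that $3/R+r^2/R^2\le\varepsilon$. Take $u$ from Lemma 4 and put
$$p_0(x)=\Psi\big(y(x,u(x))\big),\qquad p(x)=p_0(x)+|x|^2/R^2.$$
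By (5.1), we can take $u$ so small on $B_R$ that $\varphi\le p_0\le\varphi+3/R$ there. Outside $B_R$, we have $p\ge1\ge\varphi$. This proves (1).

Since $u$ is invariant,
$$W(x):=W_R(x,u(x))=w(x)+\sum_{g\in G_0}p_0(gx).$$
If $\varphi$ is invariant, then so is $p_0$. In both cases, therefore, $w+\mathcal Rp\le2W$. By Lemma 4, $\Lambda(q)\le10n\delta$ for all $q\in\mathcal E$ with $|q|\le W$. Lemma 2(1), applied to $h_i\mathbb I_{B_r}$, gives $\tau_i$ with $\int W|\tau_i|<11n\delta$. This proves (2). □

## 6. Construction of the measures

For $0\le\mu\in L^1(w)$ and a bounded continuous $\varphi$, put
$$U(\mu,\varphi)=\inf\Big\{\int(p-\varphi)\mu:\ p\text{ a polynomial},\ p\ge\varphi\text{ on }\mathbb R^m\Big\}.$$
This quantity is upper semicontinuous in $\mu\in L^1(w)$. It satisfies $U(\mu,\alpha\varphi+\beta)=\alpha U(\mu,\varphi)$ for $\alpha>0$, and
$$|U(\mu,\varphi)-U(\mu,\varphi')|\le2\sup|\varphi-\varphi'|\int\mu.\tag{6.1}$$
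If $U(\mu,\varphi)=U(\mu,-\varphi)=0$, then all members of $\mathcal V(\mu)$ give $\varphi$ the same integral.

Both proofs use Baire's theorem. We call a property *generic* if it holds on a countable intersection of dense open sets.

### 6.1. Compact groups

**Proof of Theorem 2.** The set
$$\mathcal X=\{\nu\in L^1(w):\ \nu\ge0,\ \nu-\mathcal R\nu\text{ is null}\}$$
is closed in $L^1(w)$, and it is closed under sums and positive multiples. Its members satisfy (2).

For a continuous function $\chi$ on $G$, write $\chi*h=\int\chi(g)\,gh\,\mathrm dg$. Then $|\chi*h|\le\max|\chi|\,\mathcal R|h|$. Now let $\chi$ be a continuous probability density on $G$, and put $C_\chi=1+\max\chi$. Suppose that $\nu_0,\tau\in L^1(w)$, that $\nu_0\ge0$ and that $h'=\nu_0-\mathcal R\nu_0+\tau$ is null. Define
$$\nu'=\chi*(\nu_0+\tau)-\mathcal R\tau+C_\chi\mathcal R|\tau|.\tag{6.2}$$
Then $\nu'\ge0$, and
$$\mathcal R\nu'=\mathcal R\nu_0+C_\chi\mathcal R|\tau|,\qquad\nu'-\mathcal R\nu'=\chi*h'-\mathcal Rh'.$$
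Hence $\nu'\in\mathcal X$. In both $L^1$ and $L^1(w)$, the norm of $\nu'-\chi*\nu_0$ is at most $2+C_\chi$ times that of $\tau$.

*Step 1: approximation.* Let $\nu_0$ be a compactly supported probability density. Choose $\chi$ concentrated near the identity, so that $\chi*\nu_0$ is close to $\nu_0$. Then apply Lemma 2(2) to $\nu_0-\mathcal R\nu_0$. Formula (6.2) gives members of $\mathcal X$ arbitrarily close to $\nu_0$ in $L^1$. Properties (1)–(3) survive normalization of the mass, so it remains to show that (1) and (3) are generic in $\mathcal X$.

*Step 2: positivity.* Consider the set of $\nu\in\mathcal X$ whose zero set in $B_j$ has Lebesgue measure less than $1/j$. It is open. It is dense because a small multiple of the standard Gaussian density can be added to $\nu$. So (1) is generic.

*Step 3: $G$-determinacy.* Let $\varphi:\mathbb R^m\to[0,1]$ be continuous and invariant, and let $j\ge1$. The set $\{\nu\in\mathcal X:U(\mathcal R\nu,\varphi)<1/j\}$ is open. We show that it is dense.

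Given $\nu\in\mathcal X$, fix $\chi$ with $\chi*\nu$ close to $\nu$ in $L^1(w)$. Apply Proposition 3 to $h_1=\nu-\mathcal R\nu$, and use (6.2) with $\nu_0=\nu\mathbb I_{B_r}$ and $\tau=\tau_1$. As $\varepsilon\to0$, we have $\nu'\to\chi*\nu$ in $L^1(w)$, while
$$U(\mathcal R\nu',\varphi)\le\int_{B_r}(p-\varphi)\mathcal R\nu+C_\chi\int(\mathcal Rp)|\tau|\le\varepsilon\Big(\int\nu+C_\chi\Big).$$
This proves density.

Let $\phi$ run through a countable uniformly dense subset of the compactly supported continuous functions with values in $[0,1]$. Apply the above to $\varphi=\mathcal R\phi$ and $\varphi=1-\mathcal R\phi$. For generic $\nu$, all members of $\mathcal V(\mathcal R\nu)$ then give the same integral to each $\mathcal R\phi$. These integrals determine an invariant measure, so $\mu=\mathcal R\nu$ is $G$-determinate. It is then also $H$-determinate whenever $H$ has the same orbits as $G$, since the two groups have the same invariant measures.

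*Step 4: the other subgroups.* Let $\pi$ be one of the countably many non-trivial irreducible real representations of $G$ that occur in the polynomial ring. The projection onto the $\pi$-isotypic component is $h\mapsto\chi_\pi*h$, where $\chi_\pi$ is continuous and has integral zero. The set $\{\nu\in\mathcal X:\chi_\pi*\nu\ne0\}$ is open. It is non-empty by Step 1, applied to a density proportional to $(C+q)\mathbb I_{B_1}$ with $q\neq0$ a polynomial of type $\pi$. It is then dense, because a small multiple of one of its members can be added to any $\nu$. Generically, therefore, $\chi_\pi*\nu\ne0$ for all such $\pi$.

Fix such a $\nu$, and let $H$ be a closed subgroup whose orbits differ from those of $G$. Some $H$-invariant polynomial is not $G$-invariant, so some $\pi$ as above has a non-zero $H$-fixed vector. The function $\chi_\pi*\nu=\chi_\pi*(\nu-\mu)$ is null and is bounded in modulus by a multiple of $\mu$. Its $G$-translates span a non-zero finite sum of copies of $\pi$. This span contains an $H$-invariant $h\ne0$, which is again null and satisfies $|h|\le C\mu$. Then $\mu+h/C$ is a second $H$-invariant member of $\mathcal V(\mu)$. □

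### 6.2. Finite groups

**Proof of Theorem 3.** Let $v_1,\dots,v_d$ be an orthonormal basis of $V$.

*Step 1: a complete space.* The group $G$ moves some small ball to $|G|$ disjoint balls. Hence the compactly supported integrable functions with integral zero contain infinitely many copies of the regular representation, and so they contain a copy of $V$. By Lemma 2(2), the embedding of $V$ can be approximated in $L^1$ by a linear map with null values. Averaging this map over $G$, we obtain an injective equivariant map $T_0$ with null values.

By injectivity, there is a bounded continuous $\Phi:\mathbb R^m\to V$ with $\int\Phi\,T_0v=v$ for all $v$. After averaging, $\Phi(gx)=g\Phi(x)$.

Let $\mathcal Y$ be the set of pairs $(\mu,T)$ such that $0\le\mu\in L^1(w)$ is invariant, $T:V\to L^1(w)$ is linear and equivariant with null values, and
$$|Tv|\le|v|\mu,\qquad\int\Phi\,Tv=v\qquad(v\in V).$$
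This is a closed subset of $L^1(w)^{1+d}$. It contains the pair $(|G|\sum_i\mathcal R|T_0v_i|,\,T_0)$. For every pair in $\mathcal Y$, the map $T$ is injective, and every non-negative $\mu+Tv$ lies in $\mathcal V(\mu)$. As before, $\mu$ is generically positive almost everywhere.

*Step 2: dense open sets.* For a bounded continuous $\varphi$, define $T^*\varphi\in V$ by $\langle T^*\varphi,v\rangle=\int\varphi\,Tv$, and put
$$\varphi_T=\varphi-\langle T^*\varphi,\Phi\rangle.$$
This function depends continuously on $T$ in the uniform norm. It satisfies $\int\varphi_T\,Tv=0$ for all $v$. By equivariance of $T$, so do its $G$-translates.

By (6.1), the set $\{(\mu,T)\in\mathcal Y:U(\mu,\varphi_T)<1/j\}$ is open. To see that it is dense, fix $(\mu,T)\in\mathcal Y$ and write $\varphi_T=\alpha\varphi'+\beta$ with $\alpha>0$ and $0\le\varphi'\le1$. Apply Proposition 3 to $\varphi'$ and $h_i=Tv_i$. Put $\sigma=\sum_i\mathcal R|\tau_i|$ and
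$$T_1v=(Tv)\mathbb I_{B_r}+\int\sum_i\langle v,gv_i\rangle\,g\tau_i\,\mathrm dg.$$
This is the $G$-average of the linear map $v_i\mapsto h_i\mathbb I_{B_r}+\tau_i$. So $T_1$ is equivariant with null values, and $|T_1v|\le|v|(\mu\mathbb I_{B_r}+\sigma)$.

As $\varepsilon\to0$, we have $T_1\to T$, so the equivariant operator $Mv=\int\Phi\,T_1v$ tends to the identity. For small $\varepsilon$, set
$$T'=T_1M^{-1},\qquad\mu'=\lambda(\mu\mathbb I_{B_r}+\sigma),\qquad\lambda=\max(1,\|M^{-1}\|).$$
Then $(\mu',T')\in\mathcal Y$ and $(\mu',T')\to(\mu,T)$. Moreover,
$$U(\mu',\varphi_T)\le\alpha\int(p-\varphi')\mu'\le\alpha\lambda\varepsilon\Big(\int\mu+d\Big).$$
By (6.1), $U(\mu',\varphi_{T'})\to0$ as well. This proves density.

*Step 3: the solution set.* Generically, $U(\mu,\pm\varphi_T)=0$ for all $\varphi$ in a countable dense subset of $C_0(\mathbb R^m)$. For such a pair, let $Q\in\mathcal V(\mu)$ and put $v=\int\Phi\,\mathrm d(Q-\mu)$. Since $Q-\mu$ annihilates each $\varphi_T$,
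$$\int\varphi\,\mathrm d(Q-\mu)=\langle T^*\varphi,v\rangle=\int\varphi\,Tv.$$
Thus $Q=\mu+Tv$. Dividing $\mu$ and $T$ by $\int\mu$ completes the proof. □

## 7. Examples

*Example 1.* Let $G\cong\mathbb Z_2^m$ act by changes of sign. Squaring the coordinates identifies the invariant measures with the measures on the positive orthant, and $G$-determinacy with determinacy in the sense of Stieltjes [5, 8]. For $m=1$, a Stieltjes determinate measure has a determinate symmetric lift. By Theorem 1, this is false for every $m\ge2$.

For $m=2$, let $\mathcal R_1,\mathcal R_2,\mathcal R_3$ be the averages over the three subgroups of order two. Their sum is $\mathrm{Id}+2\mathcal R$, so determinacy relative to all three subgroups implies determinacy. Two of them are not enough. Take for $V$ the character by which $G$ acts on $x_1x_2$. Theorem 3 gives a law that is determinate among the laws symmetric in $x_1$, and also among those symmetric in $x_2$. Its full solution set is a non-degenerate segment of centrally symmetric laws.

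*Example 2.* The group used in [8] to model $2\times2$ image patches is $G\cong D_8\times C_2$, acting on $\mathbb R^4$ by the symmetries of the square and by inversion of intensity. Let $V$ be the character that is trivial on $D_8$ and equals $-1$ on the inversion. We obtain a moment sequence with a segment of solutions. Every solution has all the spatial symmetries, and exactly one is invariant under the inversion. Any sequence of $G$-invariant models whose moments converge to the given ones converges weakly to this one solution ([8], Theorem 4), whichever point of the segment supplied the moments.

With the trivial one-dimensional representation, we obtain the opposite phenomenon. The moment problem is indeterminate, and yet the moments force every solution to be $G$-invariant.

## 8. Conclusion

For every non-trivial compact group that is not transitive on spheres, an assumption of symmetry can single out a distribution that its moments alone do not determine. Among the radial tail conditions of Remark 1, only those that already force determinacy exclude this.

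Two questions remain open. Our densities come from Baire's theorem, and we have not shown that they can be bounded or continuous. It is therefore possible that $G$-determinacy implies determinacy under such a regularity assumption. Also, for infinite compact groups, Theorem 2 realizes one family of subgroups, and we do not have a description of all families like the one in Corollary 1.
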